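# The Exact Size of Coresets for Polytope Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gärtner and Jaggi showed that the distance from the origin to a polytope of asymptotic excentricity $E^*$ has $\epsilon$-coresets of size $\lceil(1+o(1))E^*/\epsilon\rceil$ as $\epsilon\to0$. We determine the worst-case size exactly. For every $E^*>0$ and every $0<\epsilon<1$ it equals

$$\left\lceil\frac{E^*+\sqrt{(E^*)^2+4\epsilon(1-\epsilon)E^*}}{2\epsilon}\right\rceil\ \le\ \left\lceil\frac{E^*}{\epsilon}\right\rceil+1 .$$

The upper bound still holds when $E^*$ is replaced by a parameter defined through the smallest enclosing ball, which can be up to four times smaller. We also find the exact size in terms of the diameter-based excentricity $E$. It is at most $\lceil E/(2\epsilon)\rceil$, half the earlier bound.

For two polytopes we determine the worst-case size to within one point. For one-class Support Vector Machines (SVM) we find the exact number of support vectors needed to keep a given fraction of the margin.

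**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Geometrical problems and computations

**General Terms:** Algorithms, Theory

**Keywords:** Coresets, Polytope Distance, Away Steps, Local Search, Sparsity, Support Vector Machines

## 1. INTRODUCTION

**Coresets.** A coreset is a small part of the input whose optimal solution is nearly optimal for the whole input. For smallest enclosing balls, coresets of size independent of the dimension were found in [3], and Bădoiu and Clarkson [2] showed that the optimal size is exactly $\lceil1/\epsilon\rceil$. Clarkson [6] extended the upper bound technique to convex optimization over a simplex.

Gärtner and Jaggi [7] applied this to the distance from a polytope to the origin and to the distance between two polytopes. Their upper bounds exceed their lower bounds by a factor of two, or by an unspecified factor $1+o(1)$, depending on how the size of the polytope is measured. To our knowledge these gaps have remained open.

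**Our Contributions and Related Work.** We close these gaps, as Table 1 shows. Our main result is Theorem 11. It gives the worst-case coreset size for one polytope as an explicit function of the excentricity and $\epsilon$, for all values of both.

| Problem, parameter | Lower bound in [7] | Upper bound in [7] | This paper |
|---|---|---|---|
| one polytope, $E^*$ | $\lceil E^*/\epsilon\rceil+1$ | $\lceil(1+o(1))E^*/\epsilon\rceil$ | exactly $K(E^*,\epsilon)\le\lceil E^*/\epsilon\rceil+1$ |
| one polytope, $E$ | $\lceil E/(2\epsilon)\rceil$ | $\lceil E/\epsilon\rceil$ | exactly $K_D(E,\epsilon)\le\lceil E/(2\epsilon)\rceil$ |
| two polytopes, $E^*$ | $\lceil E^*/\epsilon\rceil+2$ | $\lceil(1+o(1))E^*/\epsilon\rceil$ | at most $\lceil E^*/\epsilon\rceil+2$ |
| two polytopes, $E$ | $\lceil E/(2\epsilon)\rceil+1$ | $\lceil E/\epsilon\rceil$ | at most $\lceil E/(2\epsilon)\rceil+1$ |

*Table 1: Coreset sizes. The functions $K$ and $K_D$ are defined in Section 2.1. In the examples of [7], the quotient inside the ceiling is an integer.*

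The parameter $E^*$ uses the smallest enclosing ball *centered at the optimal point*. Our upper bounds allow any center, so on individual instances they improve the leading term by a factor of up to four. For two classes of equal cardinality, [7] leaves a factor of two even asymptotically, and Theorem 4 removes it. An additive version of our bound holds for smooth convex functions on Minkowski sums of any number of polytopes (Theorem 12).

The scheme of adding a violating point and then discarding a vertex comes from [2, 6], and we work with the corrals of Wolfe [12]. In [2, 6], progress is measured by the objective value alone. The new ingredient here is a penalty term: a monotone envelope of the negative logarithm of the volume of the current simplex. It cancels the dependence of the progress on the height of the added point. Local search on volumes is a familiar tool for other subset selection problems; see for example [4].

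Sharp or nearly sharp dimension-free bounds are known for several neighboring questions. These include approximating only the radius of an enclosing ball [5], and approximating a given point by a sparse convex combination [1, 11]. Such bounds control a primal value, whereas a coreset in the sense of [7] must control the duality gap. Later work on polytope distance coresets has studied whether they can be merged [10].

**Applications to Machine Learning.** Hard-margin SVM training is a polytope distance problem, and the number of support vectors determines the cost of evaluating the classifier [7, Section 5]. Theorem 14 gives the exact worst-case number of support vectors that a one-class solution needs in order to keep a fraction $\mu$ of the optimal margin. Corollary 15 treats two classes.

## 2. CONCEPTS AND DEFINITIONS

### 2.1 Polytope Distance

Let $P\subset\mathbb R^d$ be a finite set of at least two points whose convex hull has distance $\rho>0$ from the origin. For nonempty $S\subseteq P$, let $x_S$ be the shortest vector in $\mathrm{conv}(S)$. It satisfies $\langle x_S,y\rangle\ge\|x_S\|^2$ for all $y\in\mathrm{conv}(S)$. We write $S+p$ and $S-p$ for adding and deleting a point. Throughout, $0<\epsilon<1$.

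*Definition 1* ([7]). A point $x\in\mathrm{conv}(P)$ is an *$\epsilon$-approximation* if $\langle x,p\rangle\ge(1-\epsilon)\|x\|^2$ for all $p\in P$. A set $S\subseteq P$ is an *$\epsilon$-coreset* if $x_S$ is an $\epsilon$-approximation. The *sparsity* of a convex combination is its number of nonzero coefficients.

*Definition 2.* Let $D$ be the diameter of $P$, let $R=\max_{p\in P}\|p-x_P\|$, and let $r$ be the radius of the smallest ball containing $P$. As in [7], the *excentricity* is $E=D^2/\rho^2$ and the *asymptotic excentricity* is $E^*=R^2/\rho^2$. We call $E^\circ=r^2/\rho^2$ the *ball excentricity*.

Since $r\le R\le2r$, we have $E^\circ\le E^*\le4E^\circ$.

*Definition 3.* For $\xi>0$, with minima taken over integers $k\ge1$, let

$$K(\xi,\epsilon)=\min\{k:(k+1)\xi\le\epsilon(k^2+\xi)\}=\left\lceil\frac{\xi+\sqrt{\xi^2+4\epsilon(1-\epsilon)\xi}}{2\epsilon}\right\rceil,$$

$$K_D(\xi,\epsilon)=\min\{k:(k+1)\xi\le\epsilon(2k(k+1)+\xi)\}=\left\lceil\frac{\xi-2\epsilon+\sqrt{(\xi-2\epsilon)^2+8\epsilon(1-\epsilon)\xi}}{4\epsilon}\right\rceil.$$

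Replacing $\xi$ by $\frac{k}{2(k+1)}\xi$ turns the first condition on $k$ into the second. The two conditions directly give

$$\frac\xi\epsilon<K(\xi,\epsilon)\le\left\lceil\frac\xi\epsilon\right\rceil+1,\qquad\frac\xi{2\epsilon}-1<K_D(\xi,\epsilon)\le\left\lceil\frac\xi{2\epsilon}\right\rceil.\tag{1}$$

In each case the upper estimate is therefore an equality when the quotient is an integer.

*Definition 4* ([12]). A set $S$ is a *corral* if it is affinely independent and $x_S$ lies in the relative interior of $\mathrm{conv}(S)$.

For a corral, $\langle x_S,y\rangle=\|x_S\|^2$ holds for all $y$ in the affine hull $\mathrm{aff}(S)$. By Carathéodory's theorem, every nonempty set $A$ contains a corral $S$ with $x_S=x_A$. We call such an $S$ a *corral of $A$*.

Jung's theorem [8] says that a set of diameter $D$ in $\mathbb R^k$ lies in a ball of radius $D\sqrt{k/(2(k+1))}$. It applies to any set of at most $k+1$ points, in any dimension. We also use the following standard fact.

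**Lemma 1.** *Let $u_1,\dots,u_m$, with $m\ge2$, lie in a ball of radius $\tau$. Let $\bar u$ be their mean, and let $y_i$ be the mean of all of them except $u_i$. Then $V:=\frac1m\sum_i\|u_i-\bar u\|^2\le\tau^2$, and*

$$y_i=\bar u-\frac{u_i-\bar u}{m-1},\qquad\frac1m\sum_i\|u_i-y_i\|^2=\Big(\frac m{m-1}\Big)^2V.$$

*Proof.* If $z$ is the center of the ball, then $V=\frac1m\sum_i\|u_i-z\|^2-\|\bar u-z\|^2\le\tau^2$. The identities follow from $m\bar u=u_i+(m-1)y_i$. □

### 2.2 Distance Between Two Polytopes

Let $P_1,P_2$ be finite sets, not both singletons, whose convex hulls are at distance $\rho>0$. Following [7], a vector $x\in\mathrm{conv}(P_1)-\mathrm{conv}(P_2)$ is an $\epsilon$-approximation if

$$\langle x,p_1-p_2\rangle\ge(1-\epsilon)\|x\|^2\qquad\text{for all }p_1\in P_1,\ p_2\in P_2.$$

Subsets $S_i\subseteq P_i$ form an $\epsilon$-coreset if the shortest vector of $\mathrm{conv}(S_1)-\mathrm{conv}(S_2)$ is an $\epsilon$-approximation. Size and sparsity count the points of both classes. The excentricities of the pair are

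$$E_{P_1,P_2}=\frac{(D_1+D_2)^2}{\rho^2},\qquad E^*_{P_1,P_2}=\frac{(R_1+R_2)^2}{\rho^2},\qquad E^\circ_{P_1,P_2}=\frac{(r_1+r_2)^2}{\rho^2}.$$

Here $D_i$ and $r_i$ are the diameter and the enclosing radius of $P_i$. The radius $R_i$ is measured from the endpoint in $\mathrm{conv}(P_i)$ of a shortest segment between the hulls. Again $E^\circ_{P_1,P_2}\le E^*_{P_1,P_2}$.

## 3. LOWER BOUNDS ON SPARSITY AND CORESET SIZE

### 3.1 One Polytope

We use the regular simplices of [7, Lemma 2] and let their radius vary freely. Let $v_0,\dots,v_k$ be the vertices of a regular simplex centered at the origin, with $\|v_j\|^2=\xi$. Then $\langle v_i,v_j\rangle=-\xi/k$ for $i\ne j$. If $y=\sum_j\lambda_jv_j$ is a convex combination of sparsity $s\le k$ and $v$ is an unused vertex, then

$$\langle y,v\rangle=-\frac\xi k,\qquad\|y\|^2=\frac\xi k\Big((k+1)\sum_j\lambda_j^2-1\Big)\ge\frac\xi k\Big(\frac{k+1}s-1\Big).\tag{2}$$

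**Lemma 2.** *For all $k\ge1$ and $\xi>0$ there is a set $P$ of $k+1$ points such that*

*i) $\rho=1$, $E^\circ=E^*=\xi$ and $E=2\xi(k+1)/k$;*

*ii) every $x\in\mathrm{conv}(P)$ of sparsity at most $k$ has $\|x\|^2\ge1+\xi/k^2$, and $\langle x,p\rangle=1-\xi/k$ for some $p\in P$;*

*iii) if such an $x$ is an $\epsilon$-approximation, then $(k+1)\xi\le\epsilon(k^2+\xi)$.*

*Proof.* Take the points $c+v_j$, where $c$ is a unit vector orthogonal to all $v_j$. Then i) is immediate and ii) follows from (2). Part iii) is a rearrangement of $1-\xi/k\ge(1-\epsilon)(1+\xi/k^2)$. □

**Theorem 3.** *Let $\xi>0$. There is a point set with $E^\circ=E^*=\xi$ for which every $\epsilon$-approximation, and hence every $\epsilon$-coreset, uses at least $K(\xi,\epsilon)$ points. There is also a point set with $E=\xi$ for which at least $K_D(\xi,\epsilon)$ points are needed.*

*Proof.* A lower bound of $1$ is trivial. Otherwise, for the first claim apply Lemma 2 with $k=K(\xi,\epsilon)-1$. For the second, take $k=K_D(\xi,\epsilon)-1$ and use $\frac k{2(k+1)}\xi$ in place of $\xi$. In both cases the inequality in iii) fails by Definition 3. □

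### 3.2 Two Polytopes

**Observation 1.** As in [7, Observation 1], we may take $P_2=\{0\}$. Theorem 3 then gives the lower bound $K(\xi,\epsilon)+1$ for pairs with $E^\circ_{P_1,P_2}=E^*_{P_1,P_2}=\xi$, and $K_D(\xi,\epsilon)+1$ for pairs with $E_{P_1,P_2}=\xi$.

The same leading term is forced for every ratio of the two radii. The next theorem asymptotically doubles the bounds of [7, Theorem 5].

**Theorem 4.** *For all $R_1,R_2>0$ there are sets $P_1,P_2$ of equal cardinality, with $\rho=1$ and radii $r_i=R_i$, such that every $\epsilon$-approximation has sparsity at least*

$$(1-\epsilon)\frac{E_{P_1,P_2}}{2\epsilon}\ \ge\ (1-\epsilon)\frac{E^*_{P_1,P_2}}{\epsilon}.$$

*Proof.* Choose an integer $N\ge1+(R_1+R_2)^2/\epsilon$. Take centered regular simplices with $N$ vertices and radii $R_1,R_2$ in orthogonal subspaces. Translate the first by a unit vector orthogonal to both subspaces. Then $\frac12E_{P_1,P_2}=\frac N{N-1}(R_1+R_2)^2\le\epsilon N$.

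Let $x$ be an $\epsilon$-approximation that uses $s_i$ points of $P_i$, and put $s=s_1+s_2$. If some $s_i=N$, we are done. Otherwise choose unused points $p_i\in P_i$. By (2) and the Cauchy–Schwarz inequality,

$$\langle x,p_1-p_2\rangle=\beta:=1-\frac{R_1^2+R_2^2}{N-1},\qquad\|x\|^2\ge\beta+\frac N{N-1}\Big(\frac{R_1^2}{s_1}+\frac{R_2^2}{s_2}\Big)\ge\beta+\frac{E_{P_1,P_2}}{2s}.$$

Now $\beta\ge(1-\epsilon)\|x\|^2$ gives $(1-\epsilon)E_{P_1,P_2}/(2s)\le\epsilon\beta\le\epsilon$. □

## 4. UPPER BOUNDS: CONSTRUCTING OPTIMAL CORESETS

### 4.1 Away Steps with a Volume Penalty

In this subsection we fix an integer $k\ge1$, a radius $\tau>0$, and a number $X<1$ with $0\le X\le1/k$. Put

$$\ell=\frac{(k+1)\tau}{k\sqrt{1+X}},\qquad\Lambda=\frac{\sqrt e\,\ell}\tau,\qquad G(h)=1+\ln\frac{\ell^2}{h^2}=2\ln\frac{\Lambda\tau}h,$$

where $e$ is Euler's number. The function $G$ is decreasing, and

$$\Lambda^2=\frac{e(k+1)^2}{k^2(1+X)}\ge e\,\frac{k+1}k.\tag{3}$$

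Let $h(p,A)$ be the distance from $p$ to $\mathrm{aff}(A)$. For an affinely independent set $A$ of $j+1$ points, define

$$w(A)=j\,(1+2\ln\ell)-2\ln\big(j!\,\mathrm{vol}_j(\mathrm{conv}(A))\big),$$

so that $w=0$ on singletons. The base-times-height formula for volumes gives

$$w(A+p)-w(A)=G(h(p,A))\qquad\text{for }p\notin\mathrm{aff}(A).\tag{4}$$

This increment is negative for large heights. We need a penalty that never grows when points are discarded, so we pass to an envelope.

*Definition 5.* The *penalty* of $A$ is $W(A)=\max\{w(B):\emptyset\ne B\subseteq A\}$. A *base* of $A$ is a maximizer $B$ of largest cardinality.

Thus $W$ is nonnegative, monotone under inclusion, and zero on singletons.

**Lemma 5.** *Let $A$ be nonempty and affinely independent, and let $B$ be a base of $A$.*

*i) For $p\notin\mathrm{aff}(A)$,*

$$G(h(p,B))\le W(A+p)-W(A)\le\max\{0,G(h(p,A))\}.$$

*ii) If $A$ lies in a ball of radius $\tau$, then either $A=B$, or $A=B+q$ for a point $q$ with $\Lambda\tau<h(q,B)\le2\tau$.*

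*Proof.* i) The left inequality follows from $W(A+p)\ge w(B+p)$ and (4). For the right one, let $B'$ be a base of $A+p$. If $p\notin B'$ or $B'=\{p\}$, then $W(A+p)\le W(A)$. Otherwise

$$w(B')=w(B'-p)+G(h(p,B'-p))\le W(A)+G(h(p,A)).$$

ii) Every $q\in A\setminus B$ has $w(B+q)<w(B)$, so $h(q,B)>\Lambda\tau$. Clearly $h(q,B)\le2\tau$.

Suppose there are two such points $q,q'$. Project orthogonally along the directions of $\mathrm{aff}(B)$. Then $B$ becomes a single point, and $B+q+q'$ becomes a triangle inside a ball of radius $\tau$. Such a triangle has area at most $\frac{3\sqrt3}4\tau^2$. Twice its area equals $h(q,B)\,h(q',B+q)$, so

$$h(q,B)\,h(q',B+q)\le\tfrac{3\sqrt3}2\,\tau^2<e\tau^2<\Lambda^2\tau^2.$$

By (4) this gives $w(B+q+q')>w(B)$, a contradiction. □

The next lemma selects the vertex to discard.

**Lemma 6.** *Let $T$ consist of $k+1$ affinely independent points in a ball of radius $\tau$, and let $(\lambda_q)_{q\in T}$ be nonnegative weights with sum $1$. There are $q\in T$ and $H\ge\mathrm{dist}(q,\mathrm{conv}(T-q))$ such that $W(T)-W(T-q)\ge G(H)$ and*

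$$\ln\sigma+(1-X)(t-1)\le0,\qquad\text{where }\ t=(k+1)\lambda_q,\quad\sigma=\Big(\frac{kH}{(k+1)\tau}\Big)^2.\tag{5}$$

*Proof.* For each $q\in T$ fix a base $B_q$ of $T-q$. Call a set $U\subseteq T$ with $m\ge2$ points *good* if $U-q\subseteq B_q$ for all $q\in U$.

Suppose $U$ is good and lies in a ball of radius $\tau_U$. For $q\in U$, let $H$ be the distance from $q$ to the mean of $U-q$. This mean lies in $\mathrm{conv}(B_q)$, so by Lemma 5 i) all requirements other than (5) hold. By Lemma 1, the averages of $t$ and $\sigma$ over $q\in U$ are at most

$$\bar t=\frac{k+1}m\qquad\text{and}\qquad\bar\sigma=\Big(\frac k{k+1}\cdot\frac m{m-1}\cdot\frac{\tau_U}\tau\Big)^2.$$

Since $\ln$ is concave and $\bar t\ge1$, some $q\in U$ satisfies (5) provided that

$$\ln\bar\sigma+\bar t-1\le0.\tag{6}$$

If $B_q=T-q$ for every $q$, then $T$ itself is good with $\bar t=\bar\sigma=1$, and we are done.

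Otherwise, by Lemma 5 ii), one of the bases is a set $U$ of $k-1$ points, and some point of $T$ has distance more than $\Lambda\tau$ from $\mathrm{aff}(U)$. In particular $\Lambda<2$. Since $\frac32e>4$, (3) forces $k\ge3$.

The center of the ball containing $T$ has distance more than $(\Lambda-1)\tau>0$ from $\mathrm{aff}(U)$. Hence $U$ lies in a ball of radius $\tau_U$, where

$$\frac{\tau_U^2}{\tau^2}=2\Lambda-\Lambda^2\le\frac95-\frac49\Lambda^2\le\frac35\cdot\frac{k-2}k.\tag{7}$$

The first inequality is equivalent to $(\Lambda-\frac95)^2\ge0$. The second uses (3) and $\frac49e\ge\frac65$.

**Case $k\ge4$.** We claim that $U$ is good. Let $q\in U$, and suppose that $B_q$ omits a point $q'\in U-q$. By Lemma 5 ii) it omits no other point of $T-q$, so it contains a third point of $U$. Then $h(q',B_q)^2\le4\tau_U^2<\frac{12}5\tau^2<\Lambda^2\tau^2$, contradicting Lemma 5 ii). This proves the claim.

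For this $U$ we have $\bar t-1=2/(k-1)$, and (7) gives

$$\bar\sigma\le\frac35\cdot\frac{k(k-1)^2}{(k-2)(k+1)^2}.$$

For $k=4$ the right side is $0.432<e^{-2/3}$. For $k\ge5$ it is at most $\frac35<e^{-1/2}$, because $(k-2)(k+1)^2-k(k-1)^2=2k^2-4k-2>0$. In both cases (6) holds.

**Case $k=3$.** Write $U=\{q,q'\}$ with $\lambda_q\le\frac12$, so that $t\le2$. Put $H=\frac2\Lambda\|q-q'\|$, which is at least $\|q-q'\|$. By Lemma 5 ii) and (4), $W(T-q)\le w(T-q)+2\ln(2/\Lambda)$. Since $W(T)\ge w(T)$ and $h(q,T-q)\le\|q-q'\|$, we get

$$W(T)-W(T-q)\ge G(\|q-q'\|)-2\ln(2/\Lambda)=G(H).$$

Next, $\|q-q'\|\le2\tau_U$ and $4/\Lambda^2=\frac9{4e}(1+X)\le\frac56(1+X)$. Therefore

$$\sigma\le9\Big(\frac2\Lambda-1\Big)\le\frac92\Big(\frac4{\Lambda^2}-1\Big)\le\frac{15X-3}4.$$

Using $\ln\sigma\le2\sigma-1-\ln2$ and $X\le\frac13$, we obtain

$$\ln\sigma+(1-X)(t-1)\le\tfrac{13}2X-\tfrac32-\ln2\le\tfrac23-\ln2<0.\qquad\square$$

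**Lemma 7 (Away step).** *Under the hypotheses of Lemma 6 there are $q\in T$, $y\in\mathrm{conv}(T-q)$ and $Z\ge0$ with*

$$\lambda_q^2\|q-y\|^2\le\frac{\tau^2}{k^2}Z,\qquad W(T)-W(T-q)\ge\frac{(1+X)Z}{1+XZ}-\ln(1+XZ).$$

*If $X\le\frac12$, then also $XZ<2$.*

*Proof.* Take $q,H,t,\sigma$ from Lemma 6. Let $y$ be the point of $\mathrm{conv}(T-q)$ nearest to $q$, and put $Z=t^2\sigma=k^2\lambda_q^2H^2/\tau^2$. This gives the first inequality.

Define $z\in\mathbb R$ by $(1+X)e^z=1/\sigma+Xt^2$. Then

$$\frac{(1+X)Z}{1+XZ}=t^2e^{-z},\qquad G(H)+\ln(1+XZ)=1+z.$$

So the second inequality follows if $t^2\le e^z(1+z)$. Suppose instead that $t^2>e^z(1+z)$. Then $t>1+z$: this is clear if $1+z<0$, and otherwise it follows from $e^z\ge1+z$. Moreover,

$$\frac1\sigma=(1+X)e^z-Xt^2\le e^z(1-Xz)\le e^{(1-X)z}.$$

Together these give $\ln\sigma+(1-X)(t-1)>0$, contradicting (5).

Finally, (5) gives $Z\le t^2e^{-(1-X)(t-1)}$, and the right side is largest at $t=2/(1-X)$. Hence $XZ\le4Xe^{-1-X}/(1-X)^2$. This bound increases with $X$, and at $X=\frac12$ it equals $8e^{-3/2}<2$. □

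### 4.2 The Algorithm for One Polytope

Scale $P$ so that $\rho=1$. Let $k\ge2$, and suppose that every set of at most $k+1$ points of $P$ lies in a ball of radius $\tau$, where $\tau^2<k$. We use Section 4.1 with $X=\tau^2/k^2$ and put

$$\gamma=\frac X{1+X},\qquad\epsilon_k=(k+1)\gamma=\frac{(k+1)\tau^2}{k^2+\tau^2}.$$

Then $X<\frac12$, $\gamma<\frac1{k+1}\le\frac13$ and $\ell^2=\epsilon_k^2/\gamma$.

The function $\varphi(u)=1/u^2-\gamma/u$ is positive and decreasing for $0<u<1/\gamma$, and nonpositive afterwards. Therefore

$$F(a)=\int_1^a\varphi(\min\{u,3\})\,du$$

is strictly increasing and concave on $[1,\infty)$, and $F'\ge\varphi$. For $a\ge b\ge1$ and $0\le Y\le2$ it follows that

$$F(a)-F(b)\ge\frac1b-\frac1a-\gamma\ln\frac ab,\tag{8}$$

$$F(b+Y)-F(b)\le F(1+Y)=\frac Y{1+Y}-\gamma\ln(1+Y).\tag{9}$$

The *potential* of a corral $S$ is

$$\Phi(S)=F(\|x_S\|^2)+\gamma\,W(S).$$

The *violation* of a point $p$ at $S$ is $1-\langle x_S,p\rangle/\|x_S\|^2$.

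**Algorithm 1 (Penalized away steps).** *Start with $S=\{p_0\}$, where $p_0$ is a shortest vector in $P$. While some $p\in P$ has violation greater than $\epsilon_k$, do the following.*

1. *Let $T$ be a corral of $S+p$.*
2. *If $|T|\le k$, set $S:=T$. Otherwise compute a corral of $T-q$ for each $q\in T$, and let $S$ be the one of least potential.*

**Lemma 8.** *Let $S$ be a corral, let $p$ have violation $v>\epsilon_k$ at $S$, and let $T$ be a corral of $S+p$. With $a=\|x_S\|^2$ and $b=\|x_T\|^2$,*

$$\Phi(S)-\Phi(T)\ge\min\{F(a)-F(b),\ 2\gamma\ln(v/\epsilon_k)\}>0.$$

*Proof.* Since $v>0$, a small step from $x_S$ towards $p$ decreases the norm. Hence $b<a$ and $p\in T$. If $T=\{p\}$, then $W(T)=0\le W(S)$ and the claim follows.

Otherwise let $y$ be the projection of $p$ onto $\mathrm{aff}(T-p)$, and put $h=\|p-y\|$. Both $S$ and $T$ are corrals, $y\in\mathrm{aff}(S)$, and $y,p\in\mathrm{aff}(T)$. So $\langle x_S,y\rangle=a$ and $\langle x_T,y-p\rangle=0$. Also $\langle x_T,x_S\rangle\ge b$, which gives $\|x_S-x_T\|^2\le a-b$. Thus

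$$va=\langle x_S-x_T,\,y-p\rangle\le h\sqrt{a-b}.\tag{10}$$

Put $\Delta=1/b-1/a$. Then (10) and $\ell^2=\epsilon_k^2/\gamma$ yield

$$\frac{\ell^2}{h^2}\le\frac{\epsilon_k^2}{v^2}\cdot\frac\Delta\gamma\cdot\frac ba.$$

We take logarithms, then use $\gamma(1+\ln(\Delta/\gamma))\le\Delta$ and (8):

$$\gamma\,G(h)\le\Delta-\gamma\ln\frac ab-2\gamma\ln\frac v{\epsilon_k}\le F(a)-F(b)-2\gamma\ln\frac v{\epsilon_k}.$$

By monotonicity and Lemma 5 i),

$$W(T)-W(S)\le W(T)-W(T-p)\le\max\{0,G(h)\}.$$

The last two displays prove the claim. □

**Lemma 9.** *If $T\subseteq P$ is a corral with $k+1$ points, then for some $q\in T$ every corral $S'$ of $T-q$ satisfies $\Phi(S')\le\Phi(T)$.*

*Proof.* Write $x_T=\sum_q\lambda_qq$ and $b=\|x_T\|^2$, and take $q,y,Z$ from Lemma 7. The point $x_T+\lambda_q(y-q)$ lies in $\mathrm{conv}(T-q)$, and $y-q$ is orthogonal to $x_T$. Hence $\|x_{S'}\|^2\le b+XZ$. Since $XZ<2$ and $X=\gamma(1+X)$, (9) gives

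$$F(\|x_{S'}\|^2)-F(b)\le\gamma\Big(\frac{(1+X)Z}{1+XZ}-\ln(1+XZ)\Big)\le\gamma\big(W(T)-W(T-q)\big).$$

The claim follows because $W(S')\le W(T-q)$. □

**Theorem 10.** *Let $k\ge1$. Suppose that every set of at most $k+1$ points of $P$ lies in a ball of radius $\tau$, and that $\xi=\tau^2/\rho^2$ satisfies $(k+1)\xi\le\epsilon(k^2+\xi)$. Then $P$ has an $\epsilon$-coreset of size at most $k$.*

*Proof.* Scale to $\rho=1$. Since $\epsilon<1$, the hypothesis implies $\tau^2<k$.

Let $k\ge2$. By Lemmas 8 and 9, each round of Algorithm 1 strictly decreases $\Phi(S)$ and keeps $|S|\le k$. There are finitely many corrals, so the algorithm stops. At that point all violations are at most $\epsilon_k\le\epsilon$.

For $k=1$, take $S=\{p_0\}$ with $p_0$ a shortest vector in $P$. Let $p$ have violation $v>0$, and let $x$ be the point nearest to the origin on the line through $p_0$ and $p$. Since $v>0$ and $\|p\|\ge\|p_0\|$, the point $x$ lies between $p_0$ and the midpoint of $p_0$ and $p$. So $\|x\|\ge1$ and $\delta:=\|p_0-x\|\le\tau<1$. Hence

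$$v=\frac{\delta\,\|p-p_0\|}{\|x\|^2+\delta^2}\le\frac{2\tau\delta}{1+\delta^2}\le\frac{2\tau^2}{1+\tau^2}\le\epsilon.\qquad\square$$

**Theorem 11 (Exact size of coresets).** *For every $0<\epsilon<1$, every point set $P$ has an $\epsilon$-coreset of size at most*

$$\min\{K(E^\circ,\epsilon),\ K_D(E,\epsilon)\}\ \le\ \min\Big\{\Big\lceil\frac{E^*}\epsilon\Big\rceil+1,\ \Big\lceil\frac E{2\epsilon}\Big\rceil\Big\}.$$

*For every $\xi>0$, the worst-case size of a smallest $\epsilon$-coreset, over point sets in all dimensions, is*

*i) exactly $K(\xi,\epsilon)$ among sets with $E^*=\xi$, and also among sets with $E^\circ=\xi$;*

*ii) exactly $K_D(\xi,\epsilon)$ among sets with $E=\xi$.*

*The same values give the worst-case sparsity of $\epsilon$-approximations.*

*Proof.* Apply Theorem 10 with $\tau=r$ and $k=K(E^\circ,\epsilon)$, and likewise with $\tau=R$ and $k=K(E^*,\epsilon)$. For the diameter bound take $k=K_D(E,\epsilon)$. Jung's theorem allows $\tau^2=\frac k{2(k+1)}D^2$, and with this choice the condition of Theorem 10 is the one defining $K_D$. The displayed inequality follows from (1) and $E^\circ\le E^*$. Theorem 3 supplies the lower bounds. □

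At the exact threshold $\epsilon_k$ we have shown only that Algorithm 1 terminates. A little slack gives a polynomial number of rounds.

**Observation 2.** *Let $k\ge3$ and $0<\eta\le1$. If Algorithm 1 is run with threshold $(1+\eta)\epsilon_k$, it stops after $O(k^2/\eta)$ rounds.*

*Proof.* In Lemma 8 we have $a-b\ge\gamma/4$. If $T\ne\{p\}$, this follows from (10) and $h\le2\tau\le2\ell$. If $T=\{p\}$, then $\langle p,x_S\rangle\ge b$ gives $a-b\ge va\ge\gamma$. Since $F'\ge\varphi(3)\ge\frac1{36}$ and $2\ln(1+\eta)\ge\eta$, each round decreases $\Phi$ by at least $\gamma\eta/144$.

Any point $p$ in a corral of $P$ has $\|p\|^2=1+\|p-x_P\|^2\le1+4\tau^2$. As $F'\le1$, the initial potential is at most $4\tau^2$. The potential is nonnegative, and $\tau^2/\gamma=k^2+\tau^2<k^2+k$. □

The algorithm takes $\rho$ and $\tau$ as input. It accesses the points only through scalar products, so it can be used with kernels. Each round solves at most $k+2$ distance problems on at most $k+1$ points.

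### 4.3 Two or More Polytopes

For several polytopes we give each one its own penalty. The resulting additive bound holds for any convex $\psi:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. For such functions, [9, Theorem 2.1.5] gives

$$\frac1{2L}\|\nabla\psi(x)-\nabla\psi(x')\|^2\le\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle\le\frac L2\|x-x'\|^2.\tag{11}$$

**Theorem 12.** *Let $Q_1,\dots,Q_m\subset\mathbb R^d$ be finite and nonempty, and let $k_1,\dots,k_m\ge1$. Suppose that every set of at most $k_i+1$ points of $Q_i$ lies in a ball of radius $\tau_i$. Then there are sets $S_i\subseteq Q_i$ with $1\le|S_i|\le k_i$, and a minimizer $x$ of $\psi$ on the Minkowski sum $\sum_i\mathrm{conv}(S_i)$, such that*

$$\langle\nabla\psi(x),x-p\rangle\le L\sum_i\frac{(k_i+1)\tau_i^2}{k_i^2}\qquad\text{for all }p\in\sum_iQ_i.$$

*In particular, by Jung's theorem the right side can be taken to be $L\sum_i\mathrm{diam}(Q_i)^2/(2k_i)$.*

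*Proof.* Scale $\psi$ so that $L=1$. Let $\ell_i,G_i,W_i$ be as in Section 4.1 for $k_i$, $\tau_i$ and $X=0$. Put $\gamma_i=\tau_i^2/k_i^2$, so that $\sqrt{\gamma_i}\,\ell_i=(k_i+1)\tau_i^2/k_i^2$. If $\tau_i=0$, then $Q_i$ is a single point and we set $W_i=\ell_i=0$.

A *state* consists of affinely independent sets $S_i\subseteq Q_i$ and points $x_i$ in the relative interior of $\mathrm{conv}(S_i)$, such that $x=\sum_ix_i$ minimizes $\psi$ on $\sum_i\mathrm{conv}(S_i)$. In a state, $\langle\nabla\psi(x),\cdot\rangle$ is constant on each $\mathrm{aff}(S_i)$. By Carathéodory's theorem, any tuple of nonempty subsets can be shrunk to a state with the same minimum of $\psi$.

The potential $\Psi=2\psi(x)+\sum_i\gamma_iW_i(S_i)$ takes finitely many values. Choose a state that minimizes it subject to $|S_i|\le k_i$ for all $i$. It suffices to show that $\langle\nabla\psi(x),x_i-p\rangle\le\sqrt{\gamma_i}\,\ell_i$ for all $i$ and $p\in Q_i$, since summing over $i$ then proves the theorem. Suppose that, say,

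$$g:=\langle\nabla\psi(x),x_1-p\rangle>\sqrt{\gamma_1}\,\ell_1\qquad\text{for some }p\in Q_1.$$

*Adding $p$.* Shrink $(S_1\cup\{p\},S_2,\dots,S_m)$ to a state with sets $T_i$, points $x_i'$ and sum $x'$. Since $g>0$, we have $\delta^2:=2\psi(x)-2\psi(x')>0$ and $p\in T_1$. Optimality of $x'$ and (11) give $\|\nabla\psi(x)-\nabla\psi(x')\|\le\delta$.

The penalties with $i\ge2$ do not increase. Neither does the first one if $T_1=\{p\}$. Otherwise let $y$ be the projection of $p$ onto $\mathrm{aff}(T_1-p)$, and put $h=\|p-y\|$. Then

$$g=\langle\nabla\psi(x)-\nabla\psi(x'),y-p\rangle\le\delta h.$$

Lemma 5 i) and $G_1(h)\le\ell_1^2/h^2$ give

$$\gamma_1\big(W_1(T_1)-W_1(S_1)\big)\le\frac{\gamma_1\ell_1^2}{h^2}<\frac{g^2}{h^2}\le\delta^2.$$

In either case the new state has smaller potential. By minimality, $|T_1|=k_1+1$.

*Discarding a point.* Apply Lemma 7 to $T_1$ and the coefficients of $x_1'$, obtaining $q$, $y'\in\mathrm{conv}(T_1-q)$ and $Z$. Replace $x_1'$ by $x_1'+\lambda_q(y'-q)\in\mathrm{conv}(T_1-q)$. This step is orthogonal to $\nabla\psi(x')$, so by (11) it increases $2\psi$ by at most $\gamma_1Z$. Deleting $q$ decreases $\gamma_1W_1$ by at least $\gamma_1Z$.

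Shrinking $(T_1-q,T_2,\dots,T_m)$ therefore gives a state that respects the size limits and has smaller potential than the chosen one. This is a contradiction. □

For $m=1$ and $\psi=\frac12\|\cdot\|^2$, the gap with $k$ points is at most $D^2/(2k)$. This is half of what [6, Theorem 5.1] gives.

**Theorem 13.** *For every $0<\epsilon<1$, every pair $P_1,P_2$ has an $\epsilon$-coreset of size at most*

$$\min\left\{\left\lceil\frac{E^\circ_{P_1,P_2}}\epsilon\right\rceil+2,\ \left\lceil\frac{E_{P_1,P_2}}{2\epsilon}\right\rceil+1\right\}.$$

*For each value of its parameter, each of the two bounds exceeds the worst-case size by at most one. It equals the worst-case size when the quotient is an integer. The same holds with $E^*_{P_1,P_2}$ in place of $E^\circ_{P_1,P_2}$.*

*Proof.* Apply Theorem 12 with $\psi=\frac12\|\cdot\|^2$, $Q_1=P_1$ and $Q_2=-P_2$. Since $\|x\|\ge\rho$, it suffices to make the gap at most $\epsilon\rho^2$.

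*Diameters.* Put $N=\lceil E_{P_1,P_2}/(2\epsilon)\rceil$ and $k_i=\max\{1,\lceil ND_i/(D_1+D_2)\rceil\}$. Then $k_1+k_2\le N+1$, and

$$\sum_i\frac{D_i^2}{2k_i}\le\frac{(D_1+D_2)^2}{2N}\le\epsilon\rho^2.$$

*Radii.* Put $N=\lceil E^\circ_{P_1,P_2}/\epsilon\rceil$ and $a_i=Nr_i/(r_1+r_2)$, and assume $a_1\le a_2$. We find $k_1,k_2\ge1$ with $k_1+k_2=N+2$ and

$$\sum_i\frac{(k_i+1)a_i^2}{k_i^2}\le N.\tag{12}$$

With $\tau_i=r_i$, the gap is then at most $(r_1+r_2)^2/N\le\epsilon\rho^2$.

If $a_1\le\frac23$, take $k_1=1$ and $k_2=N+1$. The sum in (12) is at most

$$2a_1^2+\frac{(N-a_1)^2}N\le N-2a_1+3a_1^2\le N.$$

Otherwise let $k_1$ be an integer nearest to $a_1+1$, and put $k_2=N+2-k_1$. For both $i$ we have $|k_i-1-a_i|\le\frac12$ and $k_i\ge2$. It follows that $\frac{k_i(k_i-1)}{k_i+1}\le a_i\le k_i$. Indeed, the left end is $\frac23$ for $k_i=2$, and at most $k_i-\frac32$ for $k_i\ge3$. Hence

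$$\frac{(k_i+1)a_i^2}{k_i^2}-(2a_i-k_i+1)=\frac{k_i+1}{k_i^2}\,(a_i-k_i)\Big(a_i-\frac{k_i(k_i-1)}{k_i+1}\Big)\le0.$$

Summing over $i$ gives (12).

The statements about the worst case follow from Observation 1 and (1). □

## 5. APPLICATIONS TO MACHINE LEARNING

### 5.1 Sparsity of One-Class SVM Solutions

For the hard-margin one-class SVM, $P$ is the set of training points in feature space and $\rho$ is the optimal margin. A solution $x\in\mathrm{conv}(P)$ has margin $\min_{p\in P}\langle x,p\rangle/\|x\|$. Every $(1-\mu)$-approximation has margin at least $\mu\rho$, but the converse fails. The exact sparsity is therefore given by a slightly different formula, which sharpens [7, Theorem 12].

**Theorem 14.** *For $0<\mu<1$ and $\xi>0$ let*

$$M(\xi,\mu)=\left\lceil\frac{\xi+\mu\sqrt{\xi^2+(1-\mu^2)\xi}}{1-\mu^2}\right\rceil.$$

*Every training set with $E^\circ\le\xi$ has a solution of margin at least $\mu\rho$ with at most $M(\xi,\mu)$ support vectors. For some training set with $E^\circ=E^*=\xi$, fewer do not suffice.*

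*Proof.* The quantity $\mu_k=(k-\xi)/\sqrt{k^2+\xi}$ increases with $k$. Solving $\mu_k=\mu$ shows that $M(\xi,\mu)$ is the least positive integer $k$ with $\mu_k\ge\mu$.

*Upper bound:* Let $k=M(\xi,\mu)$, so that $k>\xi$. Choose $p_0,\dots,p_k\in P$, with repetitions allowed, to minimize $\sum_{i<j}\langle p_i,p_j\rangle$. Let $x_i$ be the mean of the $k$ entries other than $p_i$. Replacing $p_i$ by another point cannot decrease the sum, so $x_i$ has margin $\langle x_i,p_i\rangle/\|x_i\|$.

Let $\bar p$ and $V$ be the mean and variance of the $k+1$ entries, as in Lemma 1. Then $\|\bar p\|\ge\rho$ and $V\le r^2\le\xi\|\bar p\|^2$. From $x_i=\bar p-(p_i-\bar p)/k$ we get

$$\frac1{k+1}\sum_i\langle x_i,p_i\rangle=\|\bar p\|^2-\frac Vk\ge\|\bar p\|^2\Big(1-\frac\xi k\Big),$$

$$\frac1{k+1}\sum_i\|x_i\|\le\sqrt{\|\bar p\|^2+\frac V{k^2}}\le\|\bar p\|\sqrt{1+\frac\xi{k^2}}.$$

Some $x_i$ has margin at least the quotient of the two left sides. This quotient is at least $\mu_k\|\bar p\|\ge\mu\rho$.

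*Lower bound:* We may assume $k=M(\xi,\mu)-1\ge1$. By Lemma 2 ii), a solution of sparsity at most $k$ for that point set has margin at most $\max\{0,\mu_k\}<\mu$. □

### 5.2 Two-Class SVMs and Perceptrons

For two classes, a vector $x$ keeps a fraction $\mu$ of the optimal margin if some hyperplane with normal $x$ separates the classes and has distance at least $\mu\rho/2$ from every training point. Equivalently, $\langle x,p_1-p_2\rangle\ge\mu\rho\|x\|$ for all $p_1\in P_1$ and $p_2\in P_2$.

**Corollary 15.** *Let $0<\mu<1$. Every separable two-class training set has a subset of at most*

$$\min\left\{\left\lceil\frac{E^\circ_{P_1,P_2}}{1-\mu}\right\rceil+2,\ \left\lceil\frac{E_{P_1,P_2}}{2(1-\mu)}\right\rceil+1\right\}$$

*points such that the normal vector of the hard-margin SVM trained on this subset keeps a fraction $\mu$ of the optimal margin on the full set. For each of the two bounds and each positive integer value of its quotient, some training set needs that many support vectors.*

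*Proof.* The upper bound is Theorem 13 with $\epsilon=1-\mu$.

For the lower bound take $P_2=\{0\}$, and let $P_1$ be the set of Lemma 2 with $\xi=(1-\mu)k$. Then $\mu_k<\mu$, so all $k+2$ points are needed. The two quotients equal $k$ and $k+1$, so both bounds equal $k+2$. In the one remaining case the second quotient is $1$ and the bound is $2$, which every solution needs. □
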